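# LINEAR COMPLEMENTARITY PROBLEMS SOLVABLE BY ONE LINEAR PROGRAM WITH SLACK VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a real $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem asks for a $z\ge 0$ with $Mz+q\ge 0$ and $z^T(Mz+q)=0$. We determine all matrices $M$ for which one linear program solves this problem for every feasible $q$. The program may have any finite number of slack variables, its coefficients depend on $M$ alone, and $q$ enters affinely in its right-hand side. Such a program exists if and only if a solution can be chosen continuously in $q$, and if and only if principal pivoting on positive diagonal elements succeeds within some family of bases.

The program may be very large. However, a pivoting method that finds this continuous solution by sign and ratio tests can be converted into a program with polynomial overhead, whatever the real entries of $M$. For example, every Hessenberg P-matrix has a program of size $O(n^5)$. A second characterization, which covers all sufficient matrices, is given for the case where $q$ is normalized and may also enter the objective. Finally, if $q$ is confined to a given parallelogram, the existence of a program with fixed objective is undecidable, even for nonnegative rational matrices with unit diagonal.

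## 1. INTRODUCTION

Given a real $n\times n$ matrix $M$ and a vector $q$ in $R^n$, the linear complementarity problem asks for a $z$ satisfying

$$(1)\qquad w=Mz+q\ge 0,\quad z\ge 0,\quad z^Tw=0 .$$

The vectors $q$ for which the two inequalities can be met are called feasible. They form the convex cone $F$ generated by the columns of $E=[I,\,-M]$. Mangasarian [12,13] showed that for certain matrices one vector $p$, independent of $q$, reduces (1) to the linear program

$$(2)\qquad \text{minimize } p^Tz\quad\text{subject to } Mz+q\ge 0,\ z\ge 0 .$$

His condition is that $MZ_1=Z_2$, $p^TZ_1>0$ and $p=r+M^Ts$, where $r,s\ge 0$ and the matrices $Z_1,Z_2$ have no positive offdiagonal element. Such an $M$ is now called a hidden Z-matrix [1,2]. In [13] he brought in slack variables to find further examples, tabulated them, and expressed the hope that the table would grow. Our aim is to determine how far it can grow.

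The slack variables of [13] vanish at the optimum, so the final program is again (2). This never leads outside the hidden Z-matrices. Indeed, suppose (2) solves (1) for all $q\in F$, and take $q=e_i-Me_i$, where $e_i$ is a unit vector. The feasible point $e_i$ is not complementary, so an optimal point $z^i$ has a smaller objective. The columns $e_i-z^i$ form a suitable $Z_1$, and dual feasibility supplies $r$ and $s$.

We therefore retain the slack variables $z_0$ and consider

$$(3)\qquad \text{minimize } p^Tz+p_0^Tz_0\quad\text{subject to } Bz+Az_0+Rq+r\ge 0 .$$

Here $p,p_0,B,A,R,r$ may depend on $M$ but not on $q$. We say that (3) *solves* (1) *on a set* $Q$ if, for each $q\in Q$, it has an optimal solution and the $z$-part of every optimal solution satisfies (1). Its *size* is the number of variables plus the number of inequalities.

In Section 2 we give the main result, Theorem 1, a necessary and sufficient condition on $M$ for some program (3) to solve (1) on $F$. The condition is a finite sign test on principal pivot transforms. The resulting class contains the hidden Z-matrices and the P-matrices, that is, the matrices with positive principal minors. In Section 3 we bound the size of the program by the work of a pivoting method. In Section 4 we let $q$ enter the objective. In Section 5 we show that no algorithm can replace Theorem 1 when $q$ ranges over a parallelogram.

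The closest earlier work is as follows. The characterization in [14] treats one pair $(M,q)$ at a time, with $p$ depending on $q$. Hempel, Goulart and Lygeros [7] showed that every continuous piecewise affine function can be obtained from a parametric linear program, and one implication of Theorem 1 rests on that fact. Uniqueness and Lipschitz continuity of the whole solution set of (1) are studied in [4,15,20]. Here only one solution has to behave well, and there may be many others. Our covering argument is of a kind familiar from the theory of piecewise affine bijections [11].

On the question of size, Kolman, Koreček and Tiwary [10], answering questions of Hertrich and Loho [8], convert efficient optimization over a polytope into a difference of two small linear programs. Their theorem, like the concurrent results they describe, assumes numbers of polynomial encoding length. Section 3 uses two devices from that work, bits carried at a variable scale and a majority of shifted runs, but makes no assumption on the numbers.

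## 2. SOLUTION BY A LINEAR PROGRAM WITH SLACK VARIABLES

Throughout, $\|\cdot\|$ is the maximum norm, $e$ is a vector of ones, $v^+=\max(v,0)$ and $v^-=(-v)^+$. We shall use Hoffman's theorem [9]: the distance from a point to a nonempty polyhedron $\{y\mid Ay\ge b\}$ is at most a constant, depending only on $A$, times the largest violation of the inequalities. Our first lemma is an exact penalty argument which merges consecutive linear programs.

**Lemma 1.** Consider the programs

$$P_1:\ \min\{c_1^Tu\mid A_1u\ge b_1(q)\},\qquad P_2:\ \min\{c_2^Tv\mid A_2v\ge b_2(q,u)\},$$

where $b_1,b_2$ are affine. Suppose that $P_1$ has a nonempty bounded optimal set for each $q\in Q$, and that $P_2$ has one for each such $q$ and each optimal $u$. Then there is a constant $\kappa$ such that, for all $q\in Q$, minimizing $\kappa c_1^Tu+c_2^Tv$ subject to both sets of constraints gives a nonempty bounded optimal set. In every optimal pair, $u$ solves $P_1$ and $v$ solves $P_2$.

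Proof: Let $g$ be the excess of $c_1^Tu$ over its minimum. By Hoffman's theorem a feasible $u$ is within $\gamma g$ of an optimal $u^*$, with $\gamma$ independent of $q$. By duality, the value of $P_2$ is a maximum of finitely many affine functions of $(q,u)$ wherever $P_2$ is feasible. It therefore has a Lipschitz constant $\lambda$.

Take $\kappa>\gamma\lambda$. If $g>0$, replacing $u$ by $u^*$ and reoptimizing $v$ strictly lowers the combined objective. Hence only optimal $u$ matter. These form a compact set, on which the value of $P_2$ attains its minimum. The corresponding optimal $v$ are bounded, again by Hoffman's theorem. □

The maximum of two numbers is the solution of a linear program of constant size. By Lemma 1, any finite sequence of affine operations, maxima, minima and linear programs of the above kind is carried out by one program (3), whose size is proportional to the sum of their sizes.

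A *selection* on $Q$ is a function $z(q)$ which solves (1) for each $q\in Q$. The second half of the next lemma is essentially the theorem of [7].

**Lemma 2.** Let $Q$ be a convex polyhedron. If a program (3) solves (1) on $Q$, there is a continuous selection on $Q$. If there is a continuous piecewise affine selection on $Q$, some program (3) solves (1) on $Q$.

Proof: The optimal value of (3) is Lipschitz on $Q$. By Hoffman's theorem so is the optimal set, in the Hausdorff distance. Its point of least Euclidean norm is therefore continuous in $q$. Conversely, a continuous real function with finitely many affine pieces on a convex polyhedron is a maximum of minima of those pieces [17], and Lemma 1 applies. □

We now recall the language of pivoting. For $\alpha\subset\{1,\dots,n\}$, let $C_\alpha$ be the matrix whose $j$th column is that of $-M$ if $j\in\alpha$, and that of $I$ otherwise. Call $\alpha$ a *basis* if $C_\alpha$ is nonsingular. The equation $w-Mz=q$ then reads

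$$(4)\qquad \text{basic variables}=C_\alpha^{-1}q+M^\alpha\,(\text{nonbasic variables}),$$

where $M^\alpha$ is the principal pivot transform of $M$. Setting the nonbasic variables to zero gives the *basic solution* $x^\alpha(q)=(w,z)$. The basis is *feasible for* $q$ if $x^\alpha(q)\ge 0$. A *pivot* on the element $M^\alpha_{ii}$ replaces $\alpha$ by the symmetric difference $\alpha\triangle\{i\}$. Murty's method [16] repeatedly pivots on the least $i$ whose basic variable is negative.

Two classical facts will be needed. The first is Tucker's formula [2]

$$(5)\qquad \det (M^\alpha)_{\beta\beta}=\det M_{\gamma\gamma}/\det M_{\alpha\alpha},\qquad \gamma=\alpha\triangle\beta .$$

The second is that $u\mapsto u^+-Pu^-$ is a homeomorphism whenever $P$ is a P-matrix [20].

Call a nonempty family $\mathcal B$ of bases *closed* if, for all $\alpha\in\mathcal B$ and all $i$,

$$(6)\qquad \text{row } i \text{ of } M^\alpha \text{ has a positive element}\ \Longrightarrow\ M^\alpha_{ii}>0\ \text{ and }\ \alpha\triangle\{i\}\in\mathcal B .$$

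To interpret (6), put $\Phi(v)=v^+-Mv^-$. The solutions of (1) correspond to those of $\Phi(v)=q$ through $v=w-z$. The map $\Phi$ is linear on each orthant

$$O_\alpha=\{v\mid v_j\le 0 \text{ for } j\in\alpha,\ v_j\ge 0\text{ for } j\notin\alpha\}.$$

Let $\Omega=\Phi^{-1}(\operatorname{int}F)$. Each set $O_\alpha\cap\Omega$ is convex, and it contains the interior of $O_\alpha$ when $\alpha$ is a basis.

**Lemma 3.** Let $\alpha$ be a basis. Row $i$ of $M^\alpha$ has a positive element if and only if some $v\in O_\alpha\cap\Omega$ has $v_i=0$. In that case $v$ can be chosen with no other zero component.

Proof: The functional $f(q)=(C_\alpha^{-1}q)_i$ takes the values $0$ and $1$ on the columns of $C_\alpha$, and the values $-M^\alpha_{ij}$ on the other columns of $E$. On $O_\alpha$ we have $f(\Phi(v))=|v_i|$.

If the row has no positive element, then $f\ge 0$ on $F$, and so $f>0$ on its interior. Otherwise $F$ has points strictly on both sides of the hyperplane $f=0$. Since $F$ also contains the facet of $\Phi(O_\alpha)$ lying in that hyperplane, the relative interior of this facet is interior to $F$. □

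**Theorem 1.** For a real square matrix $M$ the following are equivalent.

(a) Some linear program (3) solves (1) for all feasible $q$.

(b) There is a continuous selection on $F$.

(c) There is a closed family of bases.

(d) There is a family of bases such that each $q\in F$ has a feasible member, and all members feasible for $q$ give the same basic solution.

(e) There is a nonempty family of bases such that Murty's method, started at any member with any $q\in F$, pivots only on positive elements, stays in the family, and terminates.

Proof: (a) implies (b) by Lemma 2.

(b) implies (c). Write the selection as a continuous map $\sigma$ with $\Phi(\sigma(q))=q$. It is injective, so $U=\sigma(\operatorname{int}F)$ is open by invariance of domain. Also

$$U=\{v\in\Omega\mid \sigma(\Phi(v))=v\}$$

is closed in $\Omega$. Let $\mathcal B$ consist of those $\alpha$ for which $O_\alpha$ meets $U$. For such an $\alpha$ the map $\Phi$ is injective on a nonempty open subset of $O_\alpha$, so $\alpha$ is a basis. Moreover the connected set $O_\alpha\cap\Omega$ lies entirely in $U$.

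Suppose row $i$ of $M^\alpha$ has a positive element. Lemma 3 gives a $v\in O_\alpha\cap U$ whose only zero component is $v_i$. Thus $\alpha'=\alpha\triangle\{i\}$ belongs to $\mathcal B$. With $f$ as in Lemma 3, the value of $f\circ\Phi$ at a point $u$ is $|u_i|$ on $O_\alpha$ and $-M^\alpha_{ii}|u_i|$ on $O_{\alpha'}$. These two orthants cover a neighborhood of $v$ in $U$, which $\Phi$ maps onto a neighborhood of $\Phi(v)$. Hence $f\circ\Phi$ takes negative values there, and $M^\alpha_{ii}>0$.

(c) implies (d). Let $\mathcal B$ be closed, and put

$$Y=\bigcup_{\alpha\in\mathcal B}(O_\alpha\cap\Omega).$$

Take $v\in O_\alpha\cap\Omega$ with $\alpha\in\mathcal B$, and let $J=\{j\mid v_j=0\}$. Repeated use of Lemma 3 and (6) shows that every $\alpha\triangle\beta$ with $\beta\subset J$ belongs to $\mathcal B$, and that all pivots between these bases are positive. Thus $Y$ contains a neighborhood of $v$, and by (5) the matrix $(M^\alpha)_{JJ}$ is a P-matrix.

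Reverse the signs of the coordinates in $\alpha$, and call the new coordinates $u$. Near $v$ the map $C_\alpha^{-1}\Phi$ has the components

$$u_J^+-(M^\alpha)_{JJ}\,u_J^-\qquad\text{and}\qquad u_j-(M^\alpha)_{jJ}\,u_J^-\quad (j\notin J).$$

It follows that $\Phi:Y\to\operatorname{int}F$ is a local homeomorphism. It is also proper, since it is linear and nonsingular on each of the finitely many closed orthants involved. Hence it is a covering map. As $\operatorname{int}F$ is convex, any component $U$ of $Y$ is mapped homeomorphically onto $\operatorname{int}F$.

Let $\mathcal B'$ consist of those $\alpha\in\mathcal B$ for which the convex set $O_\alpha\cap\Omega$ lies in $U$. By Lemma 3 this family is again closed. The inverse of $\Phi|_U$ is continuous and piecewise linear on a convex set. It is therefore Lipschitz, and extends continuously to $F$. For $\alpha\in\mathcal B'$ the extension gives the basic solution of $\alpha$ on the interior of the cone $\Phi(O_\alpha)$, and hence on the whole cone. These closed cones cover $\operatorname{int}F$, and so they cover $F$. Thus $\mathcal B'$ satisfies (d).

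(d) implies (a). The common basic solution is linear on each of finitely many closed cones covering $F$. It is therefore continuous, and Lemma 2 applies.

(c) implies (e). We use the family $\mathcal B'$, which is closed and satisfies (d). If $q\in F$ and $(C_\alpha^{-1}q)_i<0$, then (4) shows that row $i$ of $M^\alpha$ has a positive element. By (6) the pivot is positive and the method stays in $\mathcal B'$.

For termination we adapt the usual least-index argument. Suppose the method cycles, and let $k$ be the largest index pivoted on in the cycle. Then $k$ is chosen at some basis $\alpha\not\ni k$ and at some basis $\beta\ni k$, and these bases agree beyond $k$. Their basic solutions $(w,z)$ and $(w',z')$ have $w_k<0$ and $z_k'<0$, and are nonnegative at indices below $k$.

Add the same vector to both solutions. It has $-w_k$ in the position of $w_k$, $-z'_k$ in the position of $z_k$, a large number in each basic position beyond $k$, and zeros elsewhere. The results are nonnegative basic solutions of $\alpha\triangle\{k\}$ and $\beta\triangle\{k\}$ for one and the same right-hand side. The variable $z_k$ is positive in the first and zero in the second, which contradicts (d).

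(e) implies (c). Let $\alpha$ belong to the family, and let row $i$ of $M^\alpha$ have a positive element. Choose $q$ so that $C_\alpha^{-1}q$ has $-1$ in position $i$ and large positive entries elsewhere. By (4) this $q$ is feasible. Murty's method pivots on $M^\alpha_{ii}$, and (6) follows. □

The class in Theorem 1 contains the hidden Z-matrices by (a), and the P-matrices by (c) and (5). It is larger than their union. A tridiagonal P-matrix that is not hidden Z is given in [6], and its direct sum with the $1\times1$ matrix $(-1)$ satisfies (a) but belongs to neither class. When every $q$ is feasible, the condition takes a familiar form, which should be compared with [15].

**Theorem 2.** Suppose $Mz>0$ for some $z\ge 0$, as happens when $M$ is nonnegative with a positive diagonal. Then a program (3) solves (1) for all $q$ if and only if $M$ is a P-matrix. For general rational $M$, the property in Theorem 1 is decidable and is coNP-hard to recognize.

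Proof: The hypothesis says that $F=R^n$. By Lemma 3 every row of every $M^\alpha$ then has a positive element. A closed family must therefore contain every subset of $\{1,\dots,n\}$, with all pivots positive. By (5) this holds exactly for P-matrices.

Condition (c) is a finite test, which gives decidability. A matrix is a P-matrix if and only if $F=R^n$ and (c) holds. The first condition is checked by linear programming, while recognizing P-matrices is coNP-complete [5]. □

## 3. SOLUTION BY A LINEAR PROGRAM OF SMALL SIZE

Theorem 1 places no limit on the size of (3). We now show that a short pivoting method yields a small program.

Let $\hat E$ be a fixed real $n\times N$ matrix whose columns include those of $E$. A *cone test* receives $N$ bits marking some columns of $\hat E$, and reports whether $q$ is a nonnegative combination of the marked columns. A *pivoting circuit* is an acyclic network of Boolean constants, AND, OR and NOT gates with at most two inputs, and cone tests. It has access to $q$ only through the tests.

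The usual pivoting decisions have this form. If $\hat E$ contains the columns of $-E$, one test decides whether a basic variable is nonnegative: mark its column, and both signs of the other basic columns. A nondegenerate ratio test amounts to $n$ cone tests, one for each candidate to leave the basis.

**Theorem 3.** Let $M$ be real and let $\mathcal B$ be a family as in Theorem 1(d). Suppose a pivoting circuit with $G$ Boolean gates and $T\ge1$ cone tests outputs a feasible member of $\mathcal B$ for every $q\in F$ outside finitely many hyperplanes through the origin. Then a program (3) of size $O(n^2(G+TN))$ solves (1) on all of $F$. The implied constant is absolute.

Proof: Let $x(q)\in R^{2n}$ be the solution determined by $\mathcal B$, and let $\Lambda$ be a Lipschitz constant for it. We describe a computation to which Lemma 1 applies.

*Step 1: approximation from below.* Fix $\varepsilon>0$. For $q\in F$ we compute a vector $a(q)$ with

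$$(7)\qquad 0\le a(q)\le x(q),\qquad \|x(q)-a(q)\|\le\varepsilon\|q\| ,$$

using size $O(n(G+TN))$, whatever the value of $\varepsilon$.

Let $H$ be a finite union of hyperplanes through the origin. Choose it to contain the exceptional hyperplanes and the boundary of every cone generated by columns of $\hat E$. Put $\eta=\min\{1,\varepsilon/(2\Lambda)\}$.

Choose positive vectors $\xi_1,\dots,\xi_{2n+1}$ of norm at most $\eta$ so that, for every $q$, at most $n$ of the points $q+\xi_k$ lie in $H$. A generic choice has this property. Indeed, any $n+1$ normals $h_k$ satisfy a nontrivial relation $\sum\lambda_kh_k=0$, so the equations $h_k^T(q+\xi_k)=0$ force the nontrivial condition $\sum\lambda_kh_k^T\xi_k=0$. By compactness there is a $c>0$ such that, whenever $\|q\|=1$, at least $n+1$ of the shifted points have distance at least $c$ from $H$.

Also choose $\kappa$ so that any vector of norm at most $2$ in a cone generated by columns of $\hat E$ is a combination of those columns with coefficients in $[0,\kappa]$.

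Compute $t=\|q\|$, and run the circuit on each point $q^k=q+t\xi_k\in F$. A bit is represented by $0$ or $t$, and the Boolean gates become $\min$, $\max$ and $b\mapsto t-b$. A cone test with input vector $b$ is replaced by the linear program

$$(8)\qquad \delta=\min\{\|q^k-\hat Eu\|\mid 0\le u\le\kappa b\}$$

with output $(t-\delta/c)^+$. All these values lie in $[0,t]$, so every program (8) is solvable. At the end of the run, solve (8) once more with the columns of the output basis marked. Let $u^k$ be the part of $u$ belonging to $E$.

If $t=0$, all outputs vanish. Otherwise call run $k$ good if $q^k$ has distance at least $ct$ from $H$. In a good run, a test with correct inputs has $\delta=0$ when the answer is yes, and $\delta\ge ct$ when it is no. By induction every gate is evaluated correctly. Hence $u^k=x(q^k)$, which is within $\Lambda\eta t$ of $x(q)$.

A majority of the runs are good, so the componentwise median $m$ of the $u^k$ is also within $\Lambda\eta t$ of $x(q)$. Each $m_i$ is the unique minimizer of $\sum_k|m_i-u_i^k|$, a linear program of size $O(n)$. The vector $a(q)=(m-\Lambda\eta te)^+$ satisfies (7).

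*Step 2: the exact solution.* In the spirit of Tardos [23], we use each approximation to settle one variable. Write $x=x(q)$ and take $\varepsilon=1/(4\Lambda\|E\|^2)$. Starting from $y=0$, perform the following two operations $n+1$ times.

(i) Find $u$ minimizing $\rho=\|q-Eu\|$ subject to $0\le u\le 2y$. Replace $y$ by $\max(y,\,u-\Lambda\rho e)$.

(ii) Replace $y$ by $y+a(q-Ey)$.

The vector $y$ never decreases, and we claim that $y\le x$ throughout. If this holds before an operation, then $u$ and $x-y$ are nonnegative and vanish wherever $x$ does. They are therefore basic solutions for a member of $\mathcal B$, so that

$$u=x(Eu),\qquad x-y=x(q-Ey).$$

The first identity gives $\|u-x\|\le\Lambda\rho$, and so (i) preserves $y\le x$. The second, together with (7), does the same for (ii).

Call an index $i$ unsettled if $x_i>2y_i$. At the start of a round, let $\mu$ be the largest unsettled $x_i$, with $\mu=0$ if there is none. The vector $\min(x,2y)$ is admissible in (i), so $\rho\le\|E\|\mu$. After (i) we have $\|x-y\|\le2\Lambda\|E\|\mu$. After (ii), by (7),

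$$\|x-y\|\le 2\varepsilon\Lambda\|E\|^2\mu=\mu/2 .$$

Thus a round with $\mu>0$ settles an index, and a round with $\mu=0$ ends with $y=x$. At most $n$ indices are unsettled initially, so the final $y$ is $x$. There are $n+1$ rounds, each of size $O(n(G+TN))$, and Lemma 1 merges them into one program. □

The entries of $M$ influence the constants $c,\kappa,\Lambda$, the shifts and the penalty weights, but not the number of rows or columns. The theorem asserts that these coefficients exist. It does not assert that they can be found quickly. Here are some particular cases.

**Theorem 4.** Let $M$ be a real P-matrix. A program (3) of the indicated size solves (1) for all $q$ in each of the following cases.

(a) $M$ is upper or lower Hessenberg, in particular tridiagonal: size $O(n^5)$.

(b) $M^T$ is a hidden Z-matrix: size $O(n^5)$.

(c) $M=D+UV^T$, where $D$ is positive diagonal and $U,V$ have a fixed number $k$ of columns: size $O(n^{k+5})$.

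(d) No further condition: size $O(1.62^n)$.

Proof: The family of all bases satisfies Theorem 1(d). In applying Theorem 3 we may disregard degenerate $q$.

(a) We use the method of [6]. Reversing the indices if necessary, suppose $M_{ij}=0$ for $j>i+1$. Let $\alpha_k$ be the feasible basis of the leading $k\times k$ problem. If $j$ is the largest index up to $k$ missing from $\alpha_k$, the first $j-1$ rows decouple, and

$$\alpha_k=\alpha_{j-1}\cup\{j+1,\dots,k\}.$$

So there are $k+1$ candidates for $\alpha_k$, including the full set. Each is checked by one cone test in which $\pm e_l$ are marked for $l>k$. This gives $N=3n$, $T=O(n^2)$ and $G=O(n^3)$.

(b) Lemke's method with a covering vector $d>0$ solves every nondegenerate P-matrix problem [2]. With $\hat E=[I,-M,-d]$, one pivot takes $O(n)$ tests and $O(n^2)$ gates. A bound of $L$ pivots therefore gives size $O(n^4L)$. Under hypothesis (b), Pang and Chandrasekaran [18] provide a $d$ for which $L\le n+1$.

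(c) Let $\lambda$ be the artificial variable in Lemke's method and put $s=V^Tz$. Along the path, $z_i>0$ exactly when $(Us+q+\lambda d)_i<0$. These $n$ affine functions of the $k+1$ variables $(s,\lambda)$ have $O(n^{k+1})$ sign patterns. Distinct edges of the path have distinct supports of $z$, so $L=O(n^{k+1})$.

(d) The Fibonacci Seesaw of Szabó and Welzl [22] finds the feasible basis after inspecting the signs of $O(((1+\sqrt5)/2)^n)$ basic solutions. It uses polynomial memory and polynomial work for each inspection. □

We do not decide whether polynomial size suffices for all P-matrices.

## 4. SOLUTION BY A LINEAR PROGRAM WHOSE OBJECTIVE DEPENDS ON q

Theorem 2 excludes some positive semidefinite matrices, such as the $2\times2$ matrix of ones. They are recovered when $p$ and $p_0$ in (3) are allowed to be affine functions of $q$. We call this the *extended form* of (3). Since (1) is positively homogeneous, we normalize $q$ and put $F_1=\{q\in F\mid\|q\|\le1\}$.

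**Theorem 5.** A program in extended form solves (1) on $F_1$ if and only if there is a family $\mathcal B$ of bases such that

(i) every $q\in F$ has a feasible member of $\mathcal B$, and

(ii) the basic solutions $(w,z)$ and $(w',z')$ of any two members feasible for the same $q$ satisfy $z^Tw'=0$.

In particular, such a program exists for every sufficient matrix, and hence for every positive semidefinite matrix.

Proof: Suppose the program exists. For $q\in F_1$ let $\Gamma(q)$ be the nonempty convex set of pairs $(w,z)$ arising from its optimal solutions. The optimality conditions show that the graph of $\Gamma$ is a finite union of polyhedra. It is therefore closed, and $\Gamma$ is locally upper Lipschitz [19].

For a basis $\alpha$, consider the convex open set

$$W_\alpha=\{q\mid C_\alpha^{-1}q>0,\ \|q\|<1\}.$$

Suppose $q\in W_\alpha$ and $x^\alpha(q)\in\Gamma(q)$. For $q'$ near $q$, the only solution near $x^\alpha(q)$ is $x^\alpha(q')$. Convexity gives $\Gamma(q)=\{x^\alpha(q)\}$, and the upper Lipschitz property then gives $\Gamma(q')=\{x^\alpha(q')\}$. Thus the set of such $q$ is both open and closed in $W_\alpha$.

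Let $\mathcal B$ consist of the bases for which this set is nonempty. Since the graph is closed, $x^\alpha(q)\in\Gamma(q)$ whenever $\alpha\in\mathcal B$ is feasible for $q\in F_1$. Convexity of $\Gamma(q)$ now gives (ii). If $q$ is not in the span of any $n-1$ columns of $E$, every solution is basic with $n$ positive components. So (i) holds on a dense subset of $F$, and hence on $F$.

Conversely, let $\mathcal B$ be given. Let $h$ range over the functionals $(C_\alpha^{-1}q)_i$ with $\alpha\in\mathcal B$, and put $\varphi=\sum|h|$. The hyperplanes $h=0$ cut $F$ into closed full-dimensional cones $S$. On each $S$ the function $\varphi$ equals a linear function $\ell_S$, and off $S$ we have $\ell_S<\varphi$. By (i), each $S$ has a member $\alpha(S)$ which is feasible throughout $S$.

Let $\kappa$ bound all basic solutions for $\|q\|\le1$. Introduce scalars $\lambda_S$ and vectors $x^S\in R^{2n}$ vanishing in the nonbasic positions of $\alpha(S)$, and consider

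$$(9)\qquad\begin{aligned}&\text{minimize } \sum_S\big(\ell_S(Ex^S)-\lambda_S\,\ell_S(q)\big)\\ &\text{subject to } Ex^S\in S,\quad 0\le x^S\le\kappa\lambda_Se,\quad \sum_S\lambda_S=1,\\ &\phantom{\text{subject to }} (w,z)=\sum_Sx^S,\quad w-Mz=q .\end{aligned}$$

This program is in extended form. At a feasible point,

$$\sum_S\ell_S(Ex^S)=\sum_S\varphi(Ex^S)\ \ge\ \varphi(q)\ \ge\ \sum_S\lambda_S\,\ell_S(q).$$

The value zero is attained by using a single cone $S$ containing $q$. Both inequalities are therefore equalities at every optimal point.

The second equality shows that $x^S\ne0$ implies $q\in S$, so that $\alpha(S)$ is feasible for $q$. The first shows that $h(q)=0$ implies $h(Ex^S)=0$, so that $x^S$ vanishes wherever $x^{\alpha(S)}(q)$ does. By (ii) the sum of the $x^S$ is complementary, and it solves (1).

Finally, for a sufficient matrix the solution set of (1) is nonempty and convex for each feasible $q$ [3]. Singular matrices $C_\alpha$ generate nowhere dense cones, so the family of all bases satisfies (i). Convexity gives (ii). □

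## 5. SOLUTION OF TWO-PARAMETER PROBLEMS BY LINEAR PROGRAMMING

We return to programs (3) with a fixed objective. The proof of Theorem 1 used the fact that $q$ and $v$ range over sets of the same dimension. Without this the situation changes completely. The matrices below differ from the nonnegative matrices of [13, Theorem 6(d),(e)] in that their diagonal need not dominate.

**Theorem 6.** No algorithm decides, given a nonnegative rational matrix $M$ with unit diagonal and a rational parallelogram $Q\subset R^n$, whether some program (3) solves (1) on $Q$. Among the instances for which a program exists, its least size is bounded by no computable function of $n$.

Proof: By the Novikov–Boone theorem there is a finite simplicial complex $X$ for which no algorithm decides whether a given closed edge path $\gamma$ is contractible [21]. Realize $X$ as a union of faces of the standard simplex in $R^m$. From $\gamma$ we construct an instance which has a program exactly when $\gamma$ is contractible.

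The parameter is $\theta\in\Theta=[-2,2]^2$. Regard $\gamma$ as a rational piecewise affine map on the curve $\|\theta\|=1$. Extend it, by triangulating $\Theta$, to a continuous rational piecewise affine map $g:\Theta\to[0,1]^m$. For $x\in[0,1]^m$ define

$$\psi(x)=\min_S\Big(\big|1-\sum_{j\in S}x_j\big|+\sum_{j\notin S}x_j\Big),$$

where $S$ runs over the vertex sets of the simplices of $X$, and

$$\chi(\theta,x)=\min\big\{(\|\theta\|-1)^++\psi(x),\ \ (1-\|\theta\|)^++\|x-g(\theta)\|\big\}.$$

Thus $\chi=0$ means that either $\|\theta\|\le1$ and $x\in X$, or $\|\theta\|\ge1$ and $x=g(\theta)$.

A continuous solution $x(\theta)$ of $\chi=0$ equals $\gamma$ on $\|\theta\|=1$, by continuity from outside, and maps the inner square into $X$. It therefore exists only if $\gamma$ is contractible. Conversely, if $\gamma$ is contractible, simplicial approximation gives a continuous piecewise affine solution.

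Next let $s(t)$ be the piecewise affine function on $[0,6]$ interpolating the points $(0,-3)$, $(1,1)$, $(2,-1)$, $(3,3)$, $(6,3)$. Put

$$h(\theta,x,t)=\min\{s(t)-\theta_1,\ |t-5|+\chi(\theta,x)\},$$

and consider, for $x\in[0,1]^m$, the equation

$$(10)\qquad t=\big(6-(6-t+h(\theta,x,t))^+\big)^+ .$$

Its right side is the projection of $t-h$ onto $[0,6]$. Since $h<0$ at $t=0$ and $h>0$ at $t=6$, equation (10) is equivalent to $h=0$. Its solutions are of two kinds: those with $t<3$ and $s(t)=\theta_1$, and those with $t=5$ and $\chi=0$.

A solution depending continuously on $\theta$ is of one kind throughout $\Theta$. It cannot be of the first kind. For then, with $\theta_2$ fixed, $s$ would be injective on the interval swept out by $t$, and this interval contains $[1,2]$ in its interior. Hence (10) has a continuous solution $(x(\theta),t(\theta))$ only if $\gamma$ is contractible, and in that case it has a piecewise affine one.

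It remains to put (10) in the form (1). A system of equations

$$(11)\qquad z_i=\Big(b_i(\theta)-\sum_{j\ne i}M_{ij}z_j\Big)^+,\qquad M_{ij}\ge0,$$

with $b$ affine, is a problem (1) with a nonnegative matrix, unit diagonal and $q=-b(\theta)$. The pair of equations $x_j=(1-\bar x_j)^+$, $\bar x_j=(1-x_j)^+$ lets $x_j$ range freely over $[0,1]$. The equation $t=(6-t')^+$ confines $t$ to $[0,6]$, because $t'$ will be nonnegative.

The function $t'=(6-t+h)^+$ can be computed by a finite sequence of variables, each the positive part of a rational affine function of $\theta,x,t$ and earlier variables. Such a sequence can be found effectively from the max-min representation [17]. On the box in question all these variables, together with $x$ and $t$, are bounded by a computable integer $b_0$.

For each such variable $y$, add the equation $\bar y=(b_0-y)^+$ for a new variable $\bar y$. Replace every term $cy$ with $c>0$ by $cb_0-c\bar y$. The system now has the form (11). By induction along the sequence, its solutions correspond to those of (10), with all variables continuous piecewise affine functions of $(\theta,x,t)$. Two further variables, equal to $\theta_1^+$ and $\theta_2^+$, make $b$ injective, so that $Q=-b(\Theta)$ is a parallelogram.

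By Lemma 2, a program (3) solves this problem on $Q$ if and only if $\gamma$ is contractible. This proves the first assertion.

For a given size, the existence of a program solving (1) on $Q$ is a first-order statement about real numbers, and is decidable by Tarski's theorem [24]. A computable bound on the size would therefore make the whole question decidable. □

Table 1 collects the results. Unless otherwise stated, the objective is fixed and $q$ ranges over all feasible vectors.

**TABLE 1**

Linear Complementarity Problems and Their Linear Programs

| Matrix $M$ of (1) | Existence of a program | Size | Source |
|---|---|---|---|
| Hidden Z | Always, of the form (2) | $O(n)$ | [12,13] |
| Arbitrary | Exactly when a closed family exists | Finite | Theorem 1 |
| $Mz>0$ for some $z\ge0$ | Exactly for P-matrices | $O(1.62^n)$ | Theorems 2, 4 |
| Hessenberg P-matrix | Always | $O(n^5)$ | Theorem 4 |
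| P-matrix with $M^T$ hidden Z | Always | $O(n^5)$ | Theorem 4 |
| P-matrix, positive diagonal plus fixed rank $k$ | Always | $O(n^{k+5})$ | Theorem 4 |
| Sufficient, with $q\in F_1$ | Always, in extended form | Finite | Theorem 5 |
| Nonnegative with unit diagonal, $q$ in a parallelogram | Undecidable | No computable bound | Theorem 6 |
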